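\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\reg}{\mathrm{reg}}

\title{CausalGAN with Few Labeler Outputs:\\ Guarantees That Do Not Depend on the Number of Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CausalGAN trains a conditional image generator with the help of a Labeler and an Anti-Labeler. Kocaoglu et al.\ proved that, for $d$ binary labels, the optimal generator has the true class conditional distributions if these networks have $2^d$ outputs, or $d$ outputs when the image determines the labels. We show that the number of outputs needed is governed by the ambiguity of the labels and not by $d$. We construct a smooth convex labeling loss with $O(k)$ outputs under which, for every data distribution, the total variation error of every optimal generator is at most four times the Bayes top-$k$ error. When the top-$k$ error is zero, a simpler loss with $2k-1$ outputs gives exact recovery, and this number is optimal if $2k<2^d$. The simpler loss is stable under imperfect training. It also shows that, for large $d$, error $\varepsilon$ on all data with conditional label entropy at most $h_0$ takes $2e^{h_0/\varepsilon}$ outputs, up to an additive $3$. Finally, we characterize the data distributions on which the original $d$-output architecture is exact.
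\end{abstract}

\section{Introduction}
A causal generative model for labeled images should be able to sample under interventions on the labels. Kocaoglu, Snyder, Dimakis and Vishwanath \cite{KSDV} build such a model in two stages. A \emph{Causal Controller} samples $d$ binary labels according to a causal graph, and a generator turns the labels into an image. The generator is trained against a discriminator and two networks that predict labels from images: the \emph{Labeler}, fitted to real data, and the \emph{Anti-Labeler}, fitted to generated data. Their main theorem says that the optimal generator has the true class conditional distributions. It requires one output for each of the $2^d$ label vectors. With one output per label, they obtain the same conclusion under the assumption that the labels are a function of the image.

As an example of how fragile this assumption is, let $d\ge2$ and let the image display a uniformly random $y\in\{0,1\}^d$. In the data, the label vector is $y$ with probability $1-1/d$ and the complement of $y$ otherwise. Consider a generator under which the label vector is $y$ with one uniformly chosen bit flipped. The images have the right distribution, the label vectors have the right distribution, and each single label has the right posterior. This generator is therefore globally optimal for the $d$-output architecture. Yet every one of its class conditional distributions is singular to the true one.

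Here each image is compatible with only two label vectors. We show that this is the relevant quantity, and that three outputs suffice in the example. Let $\tau_k$ be the \emph{Bayes top-$k$ error}, the probability that the true label vector is not among the $k$ most likely ones given the image.

\begin{theorem}[Informal]
Suppose that the Causal Controller has the true label distribution, and that the discriminator and both labelers are optimal. For all $d$ and $k$, the following hold with smooth convex labeling losses that do not depend on the data.
\begin{enumerate}[label=(\roman*)]
\item With $O(k)$ outputs, every optimal generator is within total variation distance $4\tau_k$ of the data, for every data distribution.
\item With $\min\{2k,2^d\}-1$ outputs, if $\tau_k=0$, a generator is optimal if and only if it has the true class conditional distributions.
\end{enumerate}
If $2k<2^d$, no regular loss (Definition~\ref{def:loss}) with fewer than $2k-1$ outputs has either property.
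\end{theorem}

For $k=2^d$, part (ii) gives the conclusion of the main theorem of \cite{KSDV}. For $k=1$, it gives their conclusion for deterministic labels with one output in place of $d$.

This paper makes four contributions.
\begin{itemize}
\item We show that a single convex loss can carry out an adaptive search for the likely label vectors, which gives (i) (Theorem~\ref{thm:peel}). Cross entropy with fixed targets needs $\Omega(k\log(2^d/k))$ outputs for the same guarantee (Proposition~\ref{prop:linear}).
\item We determine, for all $k$ and $d$, the exact number of outputs needed when $\tau_k=0$ (Theorems~\ref{thm:exact} and~\ref{thm:lower}, Corollary~\ref{cor:count}).
\item We give an error bound for imperfectly trained networks in which $d$ does not appear (Theorem~\ref{thm:stable}). It determines the number of outputs needed under an entropy bound to within $3$.
\item We give a necessary and sufficient condition for cross entropy labelers, including both versions in \cite{KSDV}, to be exact (Theorem~\ref{thm:triang}).
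\end{itemize}

\section{Related Work}
In \cite{Odena}, a label classifier is added to the GAN objective of \cite{Goodfellow}. In \cite{Gong}, the bias of this method is removed by a twin classifier, which plays the role of the Anti-Labeler, and the error of the joint distribution is bounded by the errors of the trained networks. In \cite{Hou}, one classifier predicts both the class and whether the image is real. These are the closest successors of the theorem of \cite{KSDV} that we know. Both use at least one output per class, hence $2^d$ outputs in our setting. The discriminators of \cite{Mirza,Miyato} receive the label as an input. They form a different family, and our lower bounds do not apply to them.

The output dimension of convex losses has been studied for classification and for property elicitation \cite{RA,FK}. In \cite{AA}, quantiles provide coarse probability estimates and low-dimensional surrogates under low noise. In \cite{Nueve}, polytope embeddings trade dimension against consistency for the most likely class. Our problem differs in that the whole posterior must be pinned down, against a generator whose label marginal is fixed. In \cite{Resin}, lists of the $k$ likeliest classes with their probabilities are shown to be elicitable. Such a list has a discrete component and jumps as the posterior varies, whereas our labelers output real vectors and minimize convex losses.

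Bounds of the form (i) are called instance optimal in compressed sensing \cite{CDD}, which is applied to label prediction in \cite{Hsu}. For vectors of length $N$, they take on the order of $k\log(N/k)$ fixed linear measurements \cite{BGIKS,DIPW}. Adaptive measurements are known to help in sparse recovery \cite{IPW}.

Several of our tools are borrowed. The smoothed version of the quantile loss of \cite{KB} appears in \cite{Zheng}. Scoring a quantile jointly with a statistic that depends on it is familiar from \cite{FZ}. The polynomial in the proof of Theorem~\ref{thm:exact} is a classical device from the moment problem \cite{KS}. The proof of Theorem~\ref{thm:lower} follows the derivation of the van Kampen--Flores theorem by the constraint method \cite{BFZ}. Theorem~\ref{thm:triang} is related to \cite{KMSW}, where regular subdivisions describe exposed mean-preserving contractions of a measure.

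\section{Background}
We identify $\{0,1\}^d$ with $[N]=\{1,\dots,N\}$, where $N=2^d$, in any order. Images lie in a Euclidean space and logarithms are natural. The data distribution of the image and label vector $(X,L)$ is $P$. It has image marginal $P_X$, label marginal $\rho$, class conditionals $P^l$ and posteriors $p_x$. For a probability vector $p$, let $\tau_k(p)$ be the sum of all but its $k$ largest entries, and put $\tau_k(P)=\E_{P_X}\tau_k(p_X)$.

The Causal Controller and the generator $G$ produce a joint distribution $Q$, with corresponding $Q_X$, $Q^l$ and $q_x$. As in \cite{KSDV}, the networks are unrestricted, so the $Q^l$ are arbitrary. The controller is \emph{correct} if its label distribution is $\rho$. In that case $\TV(P,Q)=\sum_l\rho_l\TV(P^l,Q^l)$.

\begin{definition}\label{def:loss}
A \emph{labeling loss with $m$ outputs} is a Borel function $\ell:A\times[N]\to[0,\infty]$, with $A\subseteq\R^m$, whose risk $R(a,p)=\sum_lp_l\ell(a,l)$ attains a finite minimum over $a$ for every probability vector $p$. It is \emph{regular} if a minimizer can be chosen continuously in $p$, or if $A$ is compact and convex and each $\ell(\cdot,l)$ is continuous and convex.
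\end{definition}

All losses below are regular. Some such condition is needed to count outputs, since one real number can encode a whole posterior. We write $\reg(a,p)=R(a,p)-\min_{a'}R(a',p)$.

The Labeler $D_{LR}$ and the Anti-Labeler $D_{LG}$ map images to $A$. They are trained to minimize the expected loss under $P$ and under $Q$ respectively. The generator minimizes
\begin{equation}\label{eq:C}
C(G)=\E_{P_X}\log D(X)+\E_{Q_X}\log\frac{1-D(X)}{D(X)}
+\E_Q\big[\ell(D_{LR}(X),L)-\ell(D_{LG}(X),L)\big].
\end{equation}
Here the Anti-Labeler is optimal, and $D=dP_X/d(P_X+Q_X)$ is the optimal discriminator of \cite{Goodfellow}, as in the proofs of \cite{KSDV}. When $\ell$ is cross entropy, (\ref{eq:C}) is the criterion of \cite{KSDV}. We change only $\ell$.

\section{Labelers with Few Outputs}
Let $\sigma(t)=1/(1+e^{-t})$ and $\psi_\alpha(t)=\log(1+e^t)-\alpha t$, so that $\psi_\alpha'=\sigma-\alpha$.

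\subsection{Quantile Labeler}
For $\beta>0$, the \emph{quantile loss} on $A=\R^m$ is
\begin{equation}\label{eq:quant}
\ell(a,l)=\sum_{j=1}^m\psi_{j/(m+1)}(a_j-\beta l).
\end{equation}
It is smooth and strictly convex. Put $F_p(t)=\sum_lp_l\sigma(t-\beta l)$. This is the distribution function of $\beta L+Z$, where $L\sim p$ and $Z$ is independent standard logistic noise. The unique minimizer of the risk solves $F_p(a_j)=j/(m+1)$ for all $j$, and it is continuous in $p$.

\subsection{Peeling Labeler}
If one label vector dominates the posterior, the quantile labeler spends most of its outputs on it. The peeling labeler avoids this by working in $n$ steps with three outputs each. Step $j$ places a \emph{cut} $u_j$ at a quantile of the remaining probability mass, and a label vector close to the cut is removed. The output $v_j$ records the probability of that label vector, and $\theta_j$ records the fraction of mass that survives the step. The quantile level sweeps back and forth. It slows down while little mass is removed and speeds up after a large removal.

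\subsubsection*{Loss Function}
The output is $a=(u_1,\theta_1,v_1,\dots,u_n,\theta_n,v_n)\in A=([0,N+1]\times[0,1]^2)^n$. Fix radii $\frac14=r_1<\dots<r_{n+2}=\frac12$ and smooth functions $W_j,\chi:\R\to[0,1]$. We require $W_j(t)=0$ for $|t|\le r_j$, $W_j(t)=1$ for $|t|\ge r_{j+1}$, and $\chi(t)>0$ exactly for $|t|<\frac12$. For $1\le j\le n+1$, the \emph{weight} of $l$ at time $j$ is
\[
\omega_j(l)=B_j(l)^2,\qquad B_j(l)=\prod_{i<j}W_j(u_i-l).
\]
Because the radii grow,
\begin{equation}\label{eq:nested}
\omega_{j+1}(l)>0\quad\Longrightarrow\quad \omega_j(l)=1\ \text{ and }\ |u_j-l|>\tfrac14 .
\end{equation}
Thus each weight is nonincreasing in $j$ and changes at most twice. Let $\Lambda=1100$, $s_1=1$ and $\varphi_1=0$. The quantile levels $\alpha_j$ are given by
\[
s_{j+1}=\theta_js_j+1,\qquad \varphi_{j+1}=\varphi_j+\Lambda/s_j,\qquad \alpha_j=0.5+0.4\cos\varphi_j .
\]
For parameters $\beta,\zeta>0$, the \emph{peeling loss} is
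\begin{equation}\label{eq:peel}
\ell(a,l)=\sum_{j=1}^n\zeta^{3j-2}\omega_j(l)\left[\frac{\psi_{\alpha_j}(\beta(u_j-l))}{\beta}
+\frac{\zeta}{2}\big(\theta_j-\omega_{j+1}(l)\big)^2
+\frac{\zeta^2}{2}\big(v_j-\chi(u_j-l)\big)^2\right].
\end{equation}
Its terms are not convex individually. We will see that their sum is convex when $\zeta$ is small.

\section{Theoretical Guarantees}
We first evaluate the criterion, as is done for cross entropy in \cite{KSDV}.

\begin{lemma}\label{lem:C}
For any Labeler, the excess criterion $\Delta(G)=C(G)+\log2$ equals
\[
\KL\big(P_X\,\|\,\tfrac12(P_X+Q_X)\big)+\KL(Q_X\|P_X)+\E_{Q_X}\reg(D_{LR}(X),q_X).
\]
If the controller is correct and the Labeler is optimal, then $G$ minimizes $C$ if and only if $Q_X=P_X$ and, for almost every $x$, the point $D_{LR}(x)$ minimizes $R(\cdot,q_x)$ as well as $R(\cdot,p_x)$.
\end{lemma}
\begin{proof}
Substitute $D$ into (\ref{eq:C}) and condition the last term on $X$. The three resulting terms are nonnegative. With an optimal Labeler they all vanish at $Q=P$.
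\end{proof}

The phrase \emph{optimal generator} will always refer to a correct controller and an optimal Labeler. A loss is \emph{exact} for $P$ if, for every optimal Labeler, every optimal generator has $Q=P$. Equivalently, $Q^l=P^l$ whenever $\rho_l>0$. The longer proofs are in the Appendix.

\subsection{Exact Recovery}
\begin{theorem}\label{thm:exact}
If $\tau_k(P)=0$, then the quantile loss with any $\beta>0$ and any $m\ge\min\{2k,N\}-1$ is exact for $P$.
\end{theorem}

The nonzero posterior probabilities may be arbitrarily small, and the posteriors of the generator are not assumed to be sparse.

\subsection{Arbitrary Data Distributions}
Our main result makes no assumption on the data.

\begin{theorem}\label{thm:peel}
There is an absolute constant $C_0$ with the following property. For all $d$ and $k$ there are $\beta,\zeta>0$ such that the peeling loss with $n=C_0k$ steps is smooth and convex on $A$, and for every $P$, every optimal generator satisfies
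\[
\sum_l\rho_l\,\TV(P^l,Q^l)=\TV(P,Q)\le4\,\tau_k(P).
\]
\end{theorem}

The proof uses $C_0=10^9$, which we have not tried to reduce. The quantile loss satisfies a different bound, which has small constants and also holds away from the optimum.

\begin{theorem}\label{thm:stable}
Use the quantile loss with $m\ge1$ outputs and $\beta\ge2\log(32(m+1)/\delta)$, where $0<\delta\le1$. Take any $P$, any controller, any generator, and any Labeler, and let $\varepsilon_R=\E_{P_X}\reg(D_{LR}(X),p_X)$. Then
\[
\TV(P,Q)\le(1+\delta)\,P\!\left[p_X(L)<\frac{2+2\delta}{m+1}\right]+13\sqrt{m\,\Delta(G)}+\frac{12(m+1)}{\delta}\sqrt{\varepsilon_R}.
\]
If $m+1>2+2\delta$, the probability on the right is at most $H(L|X)/\log\frac{m+1}{2+2\delta}$, where $H(L|X)$ is the conditional entropy under $P$.
\end{theorem}

\subsection{The Optimal Number of Outputs}
Define $m^*(k)=\min\{2k-1,N-2\}$ for $k\le N-2$, and $m^*(k)=N-1$ for $k\ge N-1$.

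\begin{theorem}\label{thm:lower}
Consider a regular loss with $m<m^*(k)$ outputs, and let $0<\lambda\le1$. There are a distribution $P$ with $\tau_k(P)=0$ and $H(L|X)\le\lambda\log k$, an optimal Labeler, and an optimal generator with $\TV(P,Q)=\lambda$. If $\lambda<1$, the label distribution can be taken strictly positive.
\end{theorem}

In particular, the number of outputs in Theorem~\ref{thm:peel} is optimal up to a constant factor for $k\le N$. In two settings we can be more precise.

\begin{corollary}\label{cor:count}
(a) The least number of outputs of a regular loss that is exact for all $P$ with $\tau_k(P)=0$ is $m^*(k)$.

(b) Let $h_0>0$, $0<\varepsilon<1$ and $\kappa=e^{h_0/\varepsilon}$, and suppose $N\ge2\kappa+1$. Consider the regular losses for which every optimal generator has $\TV(P,Q)\le\varepsilon$ whenever $H(L|X)\le h_0$. Their least number of outputs lies in $[2\kappa-3,\,2\kappa]$.
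\end{corollary}

\subsection{Cross Entropy Labelers}
A \emph{fixed-target loss} is defined by a code $\phi:[N]\to[0,1]^m$ through
\[
\ell(a,l)=-\sum_{j}\big[\phi_j(l)\log a_j+(1-\phi_j(l))\log(1-a_j)\big],\qquad a\in[0,1]^m.
\]
Its risk has the unique minimizer $\Phi p=\sum_lp_l\phi(l)$. The $d$-output loss analyzed in \cite{KSDV} is, up to a constant factor, the case where $\phi(l)$ is the label vector itself. Their $2^d$-output loss has the same optimal generators as the one-hot code.

Given heights $w\in\R^N$, call $S\subseteq[N]$ a \emph{$w$-simplex} if two conditions hold. The points $\phi(l)$, $l\in S$, are affinely independent, and some affine function $u$ satisfies $u(\phi(l))\le w_l$ for all $l$, with equality exactly on $S$. These are the simplices of the regular subdivision induced by $w$.

\begin{theorem}\label{thm:triang}
Suppose $P_X$ has no atoms. A fixed-target loss is exact for $P$ if and only if there is a single $w\in\R^N$ such that almost every posterior $p_x$ is supported within some $w$-simplex.
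\end{theorem}

For the $d$-output loss, deterministic labels satisfy this condition with $w=0$. It also holds whenever the label vectors compatible with each image form a chain in the coordinatewise order. To see this, take $w_l=-(\sum_il_i)^2$. The inequality $(\sum_il_i)^2\le\sum_i(2i-1)l_i$ is tight exactly on one maximal chain, and permuting the coordinates gives the others.

No choice of code can match Theorem~\ref{thm:peel}.

\begin{proposition}\label{prop:linear}
Let $k\le N$. If a fixed-target loss guarantees $\TV(P,Q)\le4\tau_k(P)$ for all $P$ and all optimal generators, then $m\ge k\log(\lfloor N/k\rfloor/4)/(2\log12)$.
\end{proposition}

\subsection{Interventional Distributions}
\begin{corollary}
Suppose that the labels follow a causally sufficient model with strictly positive $\rho$, and that the image is a sink whose parents are the labels. Let the controller be correct and consistent with the causal graph in the sense of \cite{KSDV}. For any intervention on the labels, with resulting label distribution $\pi$, the true and generated joint distributions satisfy
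\[
\TV(P^{\mathrm{do}},Q^{\mathrm{do}})\le\max_l\frac{\pi_l}{\rho_l}\;\TV(P,Q).
\]
In particular, under Theorem~\ref{thm:exact} an optimal generator gives all these distributions exactly.
\end{corollary}
\begin{proof}
The graph and $\rho$ determine $\pi$ by the truncated factorization formula \cite{Pearl}, so $\pi$ is the same in both models. Hence the left side equals $\sum_l\pi_l\TV(P^l,Q^l)$.
\end{proof}

\section{Conclusion}
The number of labeler outputs that CausalGAN needs is set by how many label vectors are plausible for an image. Exponentially many are unavoidable only when the posteriors are spread over exponentially many label vectors. Like the theorem they extend, our results concern population losses and unrestricted networks, and say nothing about the convergence of gradient training. They count outputs and not bits: a quantile or a cut ranges over an interval of length proportional to $2^d$. The peeling loss also has a large constant and widely separated scales. We leave open whether a well-conditioned loss has the same guarantee.

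\section{Appendix}
From now on, ``label'' means an element of $[N]$.

\subsection{Proof of Theorem \ref{thm:exact}}
Suppose $\tau_k(p)=0$ and $a$ minimizes the risk for both $p$ and $q$. Put $h=q-p$, $z_j=e^{a_j}$ and $c_l=e^{\beta l}$. The $z_j$ are distinct, and $\sigma(a_j-\beta l)=z_j/(z_j+c_l)$. Since $F_p(a_j)=F_q(a_j)$,
\[
\sum_lh_l=0,\qquad\sum_l\frac{h_l}{c_l+z_j}=0\quad(1\le j\le m).
\]
By partial fractions, every polynomial $f$ of degree at most $m$ then satisfies
\begin{equation}\label{eq:poly}
\sum_l\frac{h_lf(c_l)}{\prod_j(c_l+z_j)}=0 .
\end{equation}
If $m\ge N-1$, interpolation gives $h=0$.

Otherwise $m\ge2k-1$. We claim that the first nonzero entry of $h$, if there is one, is positive. Suppose it is $h_{l_0}<0$. The set $S=\{l:h_l<0\}$ lies in the support of $p$, so $|S|\le k$. The polynomial
\[
f(c)=(c-c_{l_0})\prod_{l\in S\setminus\{l_0\}}(c-c_l)^2
\]
has degree at most $2k-1$ and vanishes at $c_l$ for $l\in S$. It is positive at $c_l$ whenever $h_l>0$, because then $l>l_0$. Some $h_l$ is positive, so the sum in (\ref{eq:poly}) is positive. This contradiction proves the claim.

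For an optimal generator, Lemma~\ref{lem:C} gives $Q_X=P_X$ and shows that the above applies to $h_x=q_x-p_x$ for almost every $x$. Correctness of the controller gives $\int h_x\,dP_X=0$. The first coordinate of $h_x$ is nonnegative and has integral zero, so it vanishes almost everywhere. The same argument then applies to the second coordinate, and so on. Hence $Q=P$. \qed

\subsection{Proof of Theorem \ref{thm:peel}}
Set $n=10^9k$, $\eta=1/(100n)$ and $\beta=4\log(2/\eta)$, so that $\sigma(-\beta/4)\le\eta/2$. Given $a\in A$ and a probability vector $p$, define the remaining mass at time $j$ by
\[
\mu_j(l)=p_l\,\omega_j(l),\qquad M_j=\sum_l\mu_j(l).
\]
We write $\mu_j(\le l)$ and $\mu_j(<l)$ for its partial sums. The first lemma shows that the loss is convex and that every minimizer follows the intended procedure up to relative error $\eta$.

\begin{lemma}\label{lem:convex}
For sufficiently small $\zeta$, depending only on $d$ and $k$, the loss (\ref{eq:peel}) is convex on $A$. Moreover, if $a$ minimizes $R(\cdot,p)$, $j\le n$ and $M_j>0$, then
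\begin{equation}\label{eq:ratio}
|\theta_j-M_{j+1}/M_j|\le\eta,
\end{equation}
and every $l$ with $\omega_{j+1}(l)>0$ satisfies
\begin{equation}\label{eq:cut}
\mu_j(\le l)\le(\alpha_j+\eta)M_j\ \text{ if } l<u_j,\qquad
\mu_j(<l)\ge(\alpha_j-\eta)M_j\ \text{ if } l>u_j .
\end{equation}
\end{lemma}
\begin{proof}
Fix $l$ and number the outputs $a_1,\dots,a_m$ in their given order, with $m=3n$. Then
\[
\ell=\sum_{i=1}^m\zeta^ib_i^2f_i,\qquad b_i=B_{\lceil i/3\rceil}(l),
\]
where $b_i$ and $f_i$ are smooth on a neighborhood of $A$ and do not depend on $\zeta$. The function $b_i$ depends only on $a_1,\dots,a_{i-1}$, and $f_i$ only on $a_1,\dots,a_i$. By compactness, $\partial_i^2f_i\ge c>0$ on $A$. The constants in this proof are independent of $\zeta$ and can be chosen uniformly over the finitely many $l$.

By (\ref{eq:nested}), for $r\le i$ we can write $b_i=b_rb_{r,i}$, where $b_{r,i}=1$ if $r$ and $i$ belong to the same step and $b_{r,i}=b_i$ otherwise. The factor $b_r$ does not depend on $a_r,a_{r+1},\dots$. So for $r\le s\le i$,
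\[
\partial_rb_i=O(b_r),\qquad\partial_sb_i=O(b_s),\qquad\partial_r\partial_sb_i=O(b_r),\qquad 0\le b_i\le b_s\le b_r .
\]
The product rule gives $|\partial_r\partial_s(b_i^2f_i)|\le Kb_rb_s$ for a constant $K$. Also $\partial_i^2(b_i^2f_i)\ge cb_i^2$. For $\xi\in\R^m$ put $y_r=\zeta^{r/2}b_r|\xi_r|$. If $\zeta\le1$, then
\[
\xi^\top(\nabla^2\ell)\xi\ \ge\ \sum_i\Big(cy_i^2-K\!\!\sum_{\substack{r,s\le i\\(r,s)\ne(i,i)}}\!\!\zeta^{\,i-(r+s)/2}y_ry_s\Big)
\ \ge\ \big(c-Km^2\sqrt\zeta\,\big)\|y\|_2^2 .
\]
This proves convexity for small $\zeta$.

The same factorization gives
\[
\partial_r\ell=\zeta^rb_r^2\Big(\partial_rf_r+\sum_{i>r}\zeta^{i-r}\partial_r(b_{r,i}^2f_i)\Big).
\]
Take $\zeta$ so small that the inner sum is at most $\eta/2$ in absolute value on $A$, for all $r$ and $l$. Now average over $l\sim p$, using $\omega_j\omega_{j+1}=\omega_{j+1}$. If $M_j>0$, the derivatives of the risk in $\theta_j$ and $u_j$ are positive multiples of
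\[
\theta_j-\frac{M_{j+1}}{M_j}+e,\qquad\qquad
\sum_l\frac{\mu_j(l)}{M_j}\,\sigma(\beta(u_j-l))-\alpha_j+e'
\]
respectively, with $|e|,|e'|\le\eta/2$. The first-order condition on $[0,1]$ gives (\ref{eq:ratio}), including at the endpoints. Since $\alpha_j\in[0.1,0.9]$, the second expression is negative at $u_j=0$ and positive at $u_j=N+1$. It therefore vanishes at a minimizer.

Let $\omega_{j+1}(l)>0$, so that $|u_j-l|>\frac14$. If $l<u_j$, the sigmoid is at least $1-\eta/2$ for all labels up to $l$. If $l>u_j$, it is at most $\eta/2$ for all labels from $l$ on. This gives (\ref{eq:cut}).
\end{proof}

Say that the cut $u_j$ \emph{touches} $l$ if $|u_j-l|<\frac12$. Each cut touches at most one label.

\begin{lemma}\label{lem:touch}
If $a$ minimizes the risk for both $p$ and $q$, then $p_l=q_l$ for every touched label $l$.
\end{lemma}
\begin{proof}
We use induction on the first $j$ for which $u_j$ touches $l$. Labels not touched by $u_1,\dots,u_{j-1}$, including $l$, have $\omega_j=1$. By the induction hypothesis, $M_j=1-\sum_{l'}(1-\omega_j(l'))p_{l'}$ is therefore the same for $p$ and $q$. If $M_j=0$, then $p_l=q_l=0$. Otherwise, note that $v_j$ occurs in only one term of (\ref{eq:peel}). Minimizing over $v_j$ gives
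\[
p_l\,\chi(u_j-l)=M_jv_j=q_l\,\chi(u_j-l),
\]
and $\chi(u_j-l)>0$.
\end{proof}

\begin{lemma}\label{lem:mass}
If $a$ minimizes $R(\cdot,p)$, then $M_{n+1}\le4\tau_k(p)$.
\end{lemma}
\begin{proof}
Suppose $M_{n+1}>4\tau_k(p)$. Then all $M_j$ are positive, and Lemma~\ref{lem:convex} applies at every step. For $1\le t\le j\le n+1$, inequality (\ref{eq:ratio}) and the recursion for $s_j$ give
\begin{equation}\label{eq:prod}
\Big|\theta_t\cdots\theta_{j-1}-\frac{M_j}{M_t}\Big|\le n\eta=0.01,\qquad
s_j=s_t\,\theta_t\cdots\theta_{j-1}+\sum_{i=t+1}^{j}\theta_i\cdots\theta_{j-1},
\end{equation}
where empty products equal $1$. Let $g(t)$ be the least positive integer $g$ such that the labels with $\mu_t(l)\ge M_t/g$ have $\mu_t$-mass at least $M_t/2$. Put $T(t)=\lfloor s_t/40\rfloor+100\Lambda g(t)$.

\medskip\noindent\textbf{Step 1: if $t+T(t)\le n+1$, then $M_{t+T(t)}\le0.95M_t$.}
Write $M,g,T$ for $M_t,g(t),T(t)$, and suppose $M_{t+T}>0.95M$. Let $I$ be the set of integers in $[t+T/2,\,t+T-1]$. By (\ref{eq:prod}), each $j\in I$ satisfies
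\[
T/4\le(j-t)/2\le s_j\le s_t+T\le41T .
\]
The increments of $\varphi_j$ on $I$ thus lie between $\Lambda/(41T)$ and $1/(25g)$. There are at least $T/4$ of them, so the phase advances by at least $\Lambda/164>2\pi$. Consequently $|\alpha_{j+1}-\alpha_j|\le0.02/g$ on $I$, and there are $j_-,j_+\in I$ with $\alpha_{j_-}\le0.12$ and $\alpha_{j_+}\ge0.88$.

Let $S$ be the set of labels with $\mu_t(l)\ge M/g$ and $\omega_{t+T}(l)>0$. By (\ref{eq:nested}), they have weight $1$ at all times before $t+T$, and (\ref{eq:cut}) applies to them for every $j\in I$. Less than $0.05M$ is removed between $t$ and $t+T$, so $p(S)\ge0.45M$. By (\ref{eq:cut}), the part of $S$ to the left of $u_{j_-}$ has mass at most $0.13M$, and so does the part to the right of $u_{j_+}$. Hence labels of $S$ with total mass at least $0.19M$ change sides of the cut during $I$.

For $j,j+1\in I$, let $J_j$ be the mass of the labels of $S$ between $u_j$ and $u_{j+1}$. Suppose $J_j>0$, and let $l\le l'$ be the first and last of these labels. Then $J_j\le\mu_{j+1}(\le l')-\mu_{j+1}(<l)$. We have $\mu_{j+1}\le\mu_j$, and their total difference is $M_j-M_{j+1}$. So (\ref{eq:cut}) gives
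\[
J_j\le\begin{cases}
(\alpha_{j+1}+\eta)M_{j+1}-(\alpha_j-\eta)M_j+(M_j-M_{j+1})&\text{if }u_j<u_{j+1},\\
(\alpha_j+\eta)M_j-(\alpha_{j+1}-\eta)M_{j+1}&\text{if }u_j>u_{j+1}.
\end{cases}
\]
In both cases, using $g\le T\le n$,
\[
J_j\le(|\alpha_{j+1}-\alpha_j|+2\eta)M+(M_j-M_{j+1})\le\frac{M}{2g}+(M_j-M_{j+1}).
\]
But $J_j\ge M/g$, so $J_j\le2(M_j-M_{j+1})$. This also holds when $J_j=0$. Summing gives $0.19M\le\sum_jJ_j\le0.1M$, a contradiction.

\medskip\noindent\textbf{Step 2: counting steps.}
Let $t_1=1$, and let $t_{e+1}$ be the first time up to $n+1$ at which the mass is at most $0.95M_{t_e}$. Let $t_E$ be the last time so defined. Write $g_e=g(t_e)$, $T_e=T(t_e)$ and $\Gamma=\sum_{e\le E}g_e$. By Step 1, $t_{e+1}-t_e\le T_e$ for $e<E$, and $n+1-t_E<T_E$. Thus $n\le\sum_eT_e$. By (\ref{eq:prod}),
\[
s_{t_{e+1}}\le0.96\,s_{t_e}+T_e\le0.985\,s_{t_e}+100\Lambda g_e .
\]
Summing gives $0.015\sum_es_{t_e}\le1+100\Lambda\Gamma$. Therefore
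\[
n\le\tfrac1{40}\sum_es_{t_e}+100\Lambda\Gamma\le300\Lambda\Gamma .
\]

\medskip\noindent\textbf{Step 3: $\Gamma\le1000k$.}
Let $Y$ be a set of $k$ most likely labels under $p$. Fix $e$ and write $M=M_{t_e}$. By assumption, the labels outside $Y$ have mass less than $M/4$. If $g_e=1$, let $Y_e=Y$. Otherwise let $Y_e=\{l\in Y:\mu_{t_e}(l)<M/(g_e-1)\}$. In both cases $\mu_{t_e}(Y_e)>M/4$, in the second by the minimality of $g_e$. In particular $g_e\le4k$.

Suppose $e\le E-41$. Since $0.95^{41}<1/8$, the set $Y_e$ loses mass more than $M/8$ between $t_e$ and $t_{e+41}$. So at least $\max\{1,(g_e-1)/8\}\ge g_e/9$ labels of $Y$ change weight in this period. Each label changes weight at most twice, and each change falls in at most $41$ such periods. Adding the last $41$ values of $e$,
\[
\Gamma\le9\cdot2\cdot41\,k+41\cdot4k\le1000k .
\]
Steps 2 and 3 give $n\le3.3\cdot10^8k$, contradicting the choice of $n$.
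\end{proof}

To finish the proof of the theorem, take an optimal generator. By Lemma~\ref{lem:C}, $Q_X=P_X$, and $D_{LR}(x)$ is a common minimizer for $p_x$ and $q_x$ almost everywhere. By Lemma~\ref{lem:touch}, $\TV(p_x,q_x)=\sum_l(p_x(l)-q_x(l))_+$ is at most the $p_x$-mass of the untouched labels. These have $\omega_{n+1}=1$, so their mass is at most $4\tau_k(p_x)$ by Lemma~\ref{lem:mass}. Integrating over $P_X$ gives the result. \qed

\subsection{Proof of Theorem \ref{thm:stable}}
In this proof let $n=m+1$, $\gamma=\delta/n$ and $\eta=\sigma(-\beta/2)\le\gamma/32$. Fix probability vectors $p,q$ and any $a\in\R^m$. Let $S=\{l:p_l\ge2/n+2\gamma\}$. We first show that
\begin{equation}\label{eq:point}
\TV(p,q)\le(1+\delta)\,p(S^c)+12\sqrt{m\,\reg(a,q)}+\frac{12}{\gamma}\sqrt{\reg(a,p)} .
\end{equation}
The gradient of $R(\cdot,p)$ at $a$ has entries $e^p_j=F_p(a_j)-j/n$. Since $F_p'\le\frac14$, a gradient step of size $4$ shows that $\reg(a,p)\ge2\|e^p\|_2^2$. The same holds for $q$. If $\|e^p\|_\infty>\gamma/8$, the last term of (\ref{eq:point}) exceeds $1$. So assume $\|e^p\|_\infty\le\gamma/8$.

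Let $c_l=p_1+\dots+p_l$, with $c_0=0$. For $l\in S$, the interval $[c_{l-1}+\gamma,\,c_l-\gamma]$ contains at least two multiples of $1/n$. Let $i/n<j/n$ be the first and the last, and put $b=(j-i)/n\ge1/n\ge\gamma$. Then $p_l\le b+2/n+2\gamma\le5b$. Different labels in $S$ use disjoint pairs of indices. We have
\[
F_p(\beta(l-\tfrac12))\le c_{l-1}+\eta<F_p(a_i),\qquad
F_p(a_j)<c_l-\eta\le F_p(\beta(l+\tfrac12)),
\]
and $F_p(a_j)-F_p(a_i)\ge3b/4$. Hence $\beta(l-\frac12)<a_i<a_j<\beta(l+\frac12)$.

Define $g_l(l')=\Pr[a_i<\beta l'+Z\le a_j]$ for standard logistic $Z$. The intervals belonging to different $l$ are disjoint, so for every $l'$,
\begin{equation}\label{eq:cross}
\sum_{l\in S\setminus\{l'\}}g_l(l')\le\Pr[|Z|\ge\beta/2]=2\eta .
\end{equation}
As $\sum_{l'}p_{l'}g_l(l')\ge3b/4$, we get $p_lg_l(l)\ge3b/4-2\eta\ge5b/8$, and so $g_l(l)\ge\frac18$. For $h=q-p$,
\[
\sum_{l'}h_{l'}g_l(l')=(e_j^q-e_j^p)-(e_i^q-e_i^p).
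\]
Isolate the term $l'=l$, sum absolute values over $l\in S$, and use (\ref{eq:cross}). This gives
\[
\TV(p,q)\le p(S^c)+\sum_{l\in S}|h_l|\le p(S^c)+8\|e^p\|_1+8\|e^q\|_1+32\eta\,\TV(p,q).
\]
Now $32\eta\le\delta/2$ and $(1-\delta/2)^{-1}\le1+\delta\le2$. Also $\|e^p\|_1\le\sqrt{m\,\reg(a,p)/2}$, likewise for $q$, and $\sqrt m\le1/\gamma$. This proves (\ref{eq:point}).

Let $\nu=P_X\wedge Q_X$ be the minimum of the two image measures. Both $P$ and $Q$ dominate the measure $\nu(dx)\min\{p_x(l),q_x(l)\}$, so
\[
\TV(P,Q)\le\TV(P_X,Q_X)+\int\TV(p_x,q_x)\,d\nu .
\]
The first term is at most $\sqrt{\Delta(G)/2}$ by Pinsker's inequality and Lemma~\ref{lem:C}. In the second, apply (\ref{eq:point}) with $a=D_{LR}(x)$. Use $\nu\le Q_X$ for the term involving $q_x$ and $\nu\le P_X$ for the other two. Jensen's inequality then gives the stated bound. The last assertion is Markov's inequality for $-\log p_X(L)$. \qed

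\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first find disjointly supported $p,q$ with $\tau_k(p)=\tau_k(q)=0$ whose risks have a common minimizer. We use the Borsuk--Ulam theorem: a continuous odd map from the sphere $S^r$ to $\R^{r'}$ has a zero if $r'\le r$ \cite{Mat}.

Let $n=\min\{2k+1,N\}$, and regard $\R^n$ as the first $n$ coordinates of $\R^N$. The set $\Sigma=\{h\in\R^n:\sum_lh_l=0,\ \|h\|_1=2\}$ is homeomorphic to $S^{n-2}$ by an odd map. For $h\in\Sigma$, the positive and negative parts $h^+,h^-$ are disjointly supported probability vectors. Suppose that $a^*$ is a continuous choice of minimizer, and consider the odd map
\[
h\mapsto\big(a^*(h^+)-a^*(h^-),\ \tau_k(h^+)-\tau_k(h^-)\big)\in\R^{m+1}.
\]
If $k\le N-2$, then $m+1\le n-2$, so the map has a zero $h$. Since $n\le2k+1$, one of $h^\pm$ has at most $k$ nonzero entries. By the last coordinate, both do. If $k\ge N-1$, the last coordinate is identically zero and $m\le n-2$, so the same conclusion holds. Take $p=h^+$ and $q=h^-$.

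In the convex case of Definition~\ref{def:loss}, apply this to $\ell(a,l)+\epsilon\|a\|_2^2$, whose minimizer is unique and continuous in $p$. Let $\epsilon\to0$ along a sequence on which the zero $h\in\Sigma$ and the common minimizer converge. The limits have the required properties by continuity.

Next we use a \emph{swap construction}. Take two disjoint cubes in image space, each with uniformly spread mass $\lambda/2$. Under $P$, let the posterior be $p$ on the first and $q$ on the second. Spread the remaining mass equally over $N$ further disjoint cubes, with deterministic label $l$ on the $l$th. Obtain $Q$ by exchanging $p$ and $q$. Then $P$ and $Q$ have the same image marginal and the same label marginal. Let the Labeler output the common minimizer on the first two cubes and any minimizer on the others. By Lemma~\ref{lem:C}, $Q$ is optimal. Finally $\TV(P,Q)=\lambda\TV(p,q)=\lambda$, $\tau_k(P)=0$, and $H(L|X)\le\lambda\log k$. \qed

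\subsection{Proof of Corollary \ref{cor:count}}
(a) Theorem~\ref{thm:lower} gives the lower bound. In view of Theorem~\ref{thm:exact}, it remains to show that $N-2$ outputs suffice when $k\le N-2$. Use a fixed-target loss that maps the first $N-1$ labels to the vertices of a simplex in $[0,1]^{N-2}$ and the last label to its barycenter. For an optimal generator, $\Phi q_x=\Phi p_x$ almost everywhere, so
\[
q_x-p_x=c(x)\,(1,\dots,1,-(N-1)).
\]
Since $p_x$ vanishes on one of the first $N-1$ labels, $c(x)\ge0$. Correctness of the controller gives $\int c\,dP_X=0$, so $Q=P$.

(b) For $m=\lfloor2\kappa\rfloor$ we have $(m+1)/2>\kappa$. Theorem~\ref{thm:stable} with small $\delta$ and $\Delta(G)=\varepsilon_R=0$ then gives error at most $\varepsilon$. Conversely, suppose $m<2\kappa-3$ and put $k=\lceil m/2\rceil+1$. Then $k<\kappa$ and $m<2k-1=m^*(k)$. Since $\varepsilon\log k<h_0$, some $\lambda\in(\varepsilon,1]$ has $\lambda\log k\le h_0$. Theorem~\ref{thm:lower} gives an optimal generator with error $\lambda>\varepsilon$. \qed

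\subsection{Proof of Theorem \ref{thm:triang}}
Let $V=\{h\in\R^N:\sum_lh_l=0,\ \Phi h=0\}$. Its orthogonal complement consists of the vectors $u\circ\phi$ with $u$ affine. By Lemma~\ref{lem:C}, the optimal generators are given by $Q_X=P_X$ and $q_x=p_x+h_x\ge0$, where $h_x\in V$ and $\int h_x\,dP_X=0$.

\emph{Sufficiency.} Let $p_x$ be supported within a $w$-simplex $S$, with affine function $u$. Then
\[
\langle w,h_x\rangle=\langle w-u\circ\phi,h_x\rangle=\langle w-u\circ\phi,q_x\rangle\ge0 .
\]
The left side has integral zero, so it vanishes almost everywhere. Then $q_x$ is also supported within $S$, and affine independence gives $h_x=0$.

\emph{Necessity.} Suppose the loss is exact. Let $\mathcal S$ be the family of sets that occur as the support of $p_x$ with positive probability. For $S\in\mathcal S$, define the polyhedral cone $K_S=\{h\in V:h_l\ge0\text{ for }l\notin S\}$. We claim that
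\begin{equation}\label{eq:pointed}
h_S,h_S'\in K_S\ \text{ and }\ \sum_{S\in\mathcal S}(h_S+h_S')=0\quad\Longrightarrow\quad h_S=h'_S=0\text{ for all }S.
\end{equation}
As $P_X$ has no atoms, there are disjoint sets $E_S,E_S'$ of positive probability on which $p_x$ has support $S$ and its nonzero entries are bounded away from zero. Put $h_x=\epsilon h_S/P_X(E_S)$ on $E_S$, $h_x=\epsilon h'_S/P_X(E'_S)$ on $E'_S$, and $h_x=0$ elsewhere. For small $\epsilon>0$ this defines an optimal generator, so exactness gives (\ref{eq:pointed}).

If $h\in V$ is supported within some $S\in\mathcal S$, then $\pm h\in K_S$, and (\ref{eq:pointed}) gives $h=0$. So the points $\phi(l)$, $l\in S$, are affinely independent. By (\ref{eq:pointed}) again, the polyhedral cone $K=\sum_SK_S$ contains no line. Hence some $w$ satisfies $\langle w,h\rangle>0$ for all nonzero $h\in K$. By compactness, for small $\epsilon>0$ the functional $w-\epsilon\mathbf 1_{S^c}$ is nonnegative on $K_S$. Farkas' lemma then gives
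\[
w-\epsilon\mathbf 1_{S^c}=u\circ\phi+v,
\]
with $u$ affine, $v\ge0$, and $v=0$ on $S$. Thus every $S\in\mathcal S$ is a $w$-simplex. \qed

\subsection{Proof of Proposition \ref{prop:linear}}
We adapt the volume argument of \cite{DIPW}. Take $k$ disjoint blocks of $b=\lfloor N/k\rfloor$ labels, and consider the $b^k$ sets with one label from each block. At most $2^kb^{k/2}$ of them differ from a given one in fewer than $k/2$ blocks. A greedy choice therefore gives at least $(b/4)^{k/2}$ sets whose uniform distributions $\nu_i$ have pairwise total variation distance at least $\frac12$.

Let $K$ be the convex hull of the points $\phi(l)$. Each set $\frac{11}{12}\Phi\nu_i+\frac1{12}K$ lies in $K$. If $(b/4)^{k/2}>12^m$, comparing volumes in the affine hull of $K$ shows that two of these sets meet. This gives probability vectors
\[
p=\tfrac{11}{12}\nu_i+\tfrac1{12}p',\qquad q=\tfrac{11}{12}\nu_{i'}+\tfrac1{12}q'\qquad(i\ne i')
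\]
with $\Phi p=\Phi q$. They satisfy $\tau_k(p),\tau_k(q)\le\frac1{12}$ and $\TV(p,q)\ge\frac{11}{24}-\frac1{12}=\frac38$. The swap construction of Section~\ref{app:lower} with $\lambda=1$ yields an optimal generator with $\TV(P,Q)\ge\frac38>4\tau_k(P)$, contrary to the hypothesis. Hence $12^m\ge(b/4)^{k/2}$. \qed

\end{document}
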